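\documentclass[11pt]{article}
\usepackage{booktabs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\Om}{\Omega}
\newcommand{\DK}{\delta_{K+1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\xm}{x_{\min}}
\newcommand{\txm}{\tilde{x}_{\min}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Support Recovery at the Optimal Gaussian Noise Level by
Orthogonal Matching Pursuit under the Sharp Isometry Condition
\thanks{Keywords: compressed sensing, orthogonal matching pursuit,
restricted isometry constant, Gaussian noise, exact support recovery}}
\author{Claude}
\date{Autonomous unpublished manuscript}
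\maketitle

\begin{abstract}
Known conditions for orthogonal matching pursuit (OMP) to find the
support of a noisy $K$-sparse signal in $\mathbb{R}^n$ require a
signal strength that blows up as the restricted isometry constant
approaches its critical value. We show that this loss does not occur
for Gaussian noise. Suppose $\DK\le 1/\sqrt{K+1}$, or the columns have
unit norm and $\DK\le1/\sqrt K$. If the nonzero entries exceed
$(1+O(K^{-1/2}))\,\sigma(\sqrt{2\log n}+\sqrt{2\log K})$ in magnitude,
OMP finds the support with probability tending to one as $K\to\infty$,
uniformly in the matrix and the signal. For $n\ge2K$, no algorithm
attains a smaller leading constant on any such matrix. The recovery
result extends to all but a vanishing fraction of the noise vectors in
an $l_2$ ball.
\end{abstract}

\section{Introduction}
A basic task in compressed sensing is to locate the nonzero entries of
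a signal $\x\in\mathbb{R}^n$ from
\begin{equation}\label{model}
\y=A\x+\z,
\end{equation}
where $A$ is a known real $m\times n$ matrix with columns $A_i$ and
$\z$ is noise. We assume that $\x$ is nonzero and \emph{$K$-sparse}:
its support $\Om$ has $s\le K<n$ elements. Put
$\xm=\min_{i\in\Om}|x_i|$. Orthogonal matching pursuit (OMP) builds an
estimate of $\Om$ one index at a time. It takes the column with the
largest inner product with the current residual $\rr_k$, and then
refits $\y$ by least squares. It is usually stopped in one of three
ways:
\begin{itemize}
\item[(1)] after $s$ iterations, when $s$ is known;
\item[(2)] when $\|\rr_k\|_2$ falls to a prescribed level;
\item[(3)] when $\|A^*\rr_k\|_\infty\le\tau$, where $A^*$ is the
transpose of $A$.
\end{itemize}
The question is how large $\xm$ must be for the output to be $\Om$.

The \emph{restricted isometry constant} $\delta_K$ of \cite{CT} is the
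least number with
$$
(1-\delta_K)\|\h\|_2^2\le\|A\h\|_2^2\le(1+\delta_K)\|\h\|_2^2
\quad\text{for all $K$-sparse }\h .
$$
Without noise, Davenport and Wakin \cite{DW} proved that OMP succeeds
if $\DK<1/(3\sqrt K)$. The bound was raised to $1/(\sqrt K+1)$ in
\cite{MS} and to $1/\sqrt{K+1}$ by Mo \cite{Mo}, and the last value is
sharp \cite{Mo,WZL}. For unit columns and $K\ge4$, Kim, Wang and Shim
\cite{KWS} found the sharp value $1/\sqrt K$ for the closely related
orthogonal least squares algorithm.

For unit columns and noise of $l_2$ norm below $B_2$, Shen and Li
\cite{SL} proved that OMP finds $\Om$ if $\DK<1/(\sqrt K+3)$ and
\begin{equation}\label{SL}
\xm>\frac{2(1-\DK)B_2}{(1-\DK)^2-\DK(1+\sqrt K)}.
\end{equation}
They treated $\z\sim N(0,\sigma^2I)$ by taking
$B_2=\sigma(m+2\sqrt{m\log m})^{1/2}$. After improvements in
\cite{WHC,ChW}, Wen, Zhou, Wang, Tang and Mo \cite{Wen} reached the
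range $\DK<1/\sqrt{K+1}$, for arbitrary column norms, with
\begin{equation}\label{Wen}
\xm>\frac{2B_2}{1-\sqrt{K+1}\,\DK};
\end{equation}
see also \cite{LFL}. They showed that the denominator in (\ref{Wen})
is unavoidable when the noise is chosen by an adversary.

The results designed for Gaussian noise replace $\sqrt m$ by
$\sqrt{\log n}$, but they keep a denominator of this kind. Zhang
\cite{Z} and Cai and Wang \cite{CW} require $\xm$ of order
$\sigma\sqrt{\log n}$ divided by the margin in Tropp's exact recovery
condition \cite{T}. That margin can vanish at the critical value of
$\DK$. In terms of the coherence
$\mu=\max_{i\ne j}|\langle A_i,A_j\rangle|$, Amiraz, Krauthgamer and
Nadler \cite{AKN} sharpened \cite{BEE,CW} to the condition
$\xm\ge\sigma L/(1-(2K-1)\mu)$, where
\begin{equation}\label{L}
L=\sqrt{2\log n}+\sqrt{2\log K}.
\end{equation}
They also gave examples in which their denominator is needed. For
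comparison, $\sigma L$ is the threshold for support recovery when $A$
is the identity \cite{BNST}.

We prove that under the restricted isometry property no such
denominator is needed. Suppose $\DK\le1/\sqrt{K+1}$, or the columns
have unit norm and $\DK\le1/\sqrt K$. Equality is allowed. If
$K\ge100$, $\z\sim N(0,\sigma^2I)$ and
\begin{equation}\label{ours}
\xm\ge\frac{\sigma L}{1-9/\sqrt K},
\end{equation}
then OMP with rule (1), or with rule (3) and
$\tau=\sigma\sqrt{2\log n}\,\max_i\|A_i\|_2$, finds $\Om$ with
probability at least $1-C(\log K)^{-1/4}$ (Theorem \ref{main}). Here
$C$ is an absolute constant. It is large, and we do not compute it.
Theorem \ref{explicit} is a version with explicit constants, valid for
every $K$ when $\DK$ is below the critical value.

The result is optimal in three respects. For $n\ge2K$, every algorithm
fails slightly below $\sigma L$ on every matrix in the class (Theorem
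\ref{lower}). The bounds on $\DK$ cannot be raised. The correction of
order $K^{-1/2}$ in (\ref{ours}) is necessary for OMP.

The proof rests on two new facts. First, for every $\theta\ge7/\sqrt K$,
at most $123\,\theta^{-4}$ wrong columns ever receive from the signal
more than a fraction $\theta$ of the winning correlation. This count
covers the whole run and does not depend on $n$, $K$ or $\x$. Second,
these few columns are dangerous only when the correlations of the
correct columns are almost equal, and Gaussian noise makes this
unlikely.

Section \ref{s2} collects notation and three lemmas. Section \ref{s3}
contains the main results. Section \ref{s4} returns to $l_2$ bounded
noise.

\section{Preliminaries}\label{s2}
For an index set $T$, let $A_T$ be the corresponding submatrix and
$P_T$ the orthogonal projection onto its range. Table \ref{t} fixes
the form of the algorithm.

\begin{table}[ht]
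\centering
\caption{The OMP iteration}\label{t}
\begin{tabular}{l}
\toprule
Start from $\Om_0=\emptyset$, $\rr_0=\y$, $k=0$.\\
\midrule
Until the stopping rule holds:\\
\quad let $i$ be the least index maximizing $|\langle A_i,\rr_k\rangle|$;\\
\quad put $\Om_{k+1}=\Om_k\cup\{i\}$ and $\rr_{k+1}=(I-P_{\Om_{k+1}})\y$;\\
\quad increase $k$ by one.\\
\midrule
Output $\Om_k$.\\
\bottomrule
\end{tabular}
\end{table}

Throughout, $\delta=\DK<1$ and $\nu=\max_i\|A_i\|_2$, so that
$|\nu^2-1|\le\delta$. Define
$$
\gamma=\begin{cases}
\delta,&\text{if all columns have unit norm and }\delta\le1/2,\\
\delta/\sqrt{1-\delta^2},&\text{otherwise,}
\end{cases}
\qquad \rho=\sqrt K\,\gamma .
$$
Our hypothesis on the matrix will be $\rho\le1$. It holds if
$\delta\le1/\sqrt{K+1}$. For unit columns and $K\ge4$ it holds if
$\delta\le1/\sqrt K$. In all cases it implies $\delta\le1/\sqrt K$.

Let $Q(u)$ be the probability that a standard normal variable exceeds
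$u$. We use the standard bounds, for $u>0$,
\begin{equation}\label{mills}
2Q(u)\le e^{-u^2/2},\qquad
\frac{u}{1+u^2}\le\sqrt{2\pi}\,e^{u^2/2}Q(u)\le\frac1u .
\end{equation}
The letter $C$ denotes absolute constants.

The first lemma is essentially known: see \cite[Lemma 4]{WWZ} for
general columns and \cite[Lemma 4]{KWS} for unit columns. We include a
short proof.

\begin{lem}\label{one}
If $|T|\le K$, $i\notin T$ and $\vv$ is in the range of $A_T$, then
$$
|\langle A_i,\vv\rangle|\le\gamma\|A_T^*\vv\|_2 .
$$
\end{lem}
\begin{proof}
We may write $\vv=A_T\h$ with $\|\h\|_2=1$. Put
$\alpha=1-\|\vv\|_2^2$ and $b=\langle A_i,\vv\rangle$. Then
$\|A_T^*\vv\|_2\ge\langle\h,A_T^*\vv\rangle=1-\alpha>0$. The matrix
$$
E=\begin{pmatrix}-\alpha&b\\ b&\|A_i\|_2^2-1\end{pmatrix}
$$
is a compression of $A_{T\cup\{i\}}^*A_{T\cup\{i\}}-I$, so its norm is
at most $\delta$. Hence
$$
(1-\delta^2)b^2\le(1-\delta^2)(\delta^2-\alpha^2)
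=\delta^2(1-\alpha)^2-(\alpha-\delta^2)^2,
$$
which settles the general case. If $\|A_i\|_2=1$ and $\delta\le1/2$,
then $\det(\delta I\pm E)\ge0$ gives
$b^2\le\delta(\delta-|\alpha|)\le\delta^2(1-2|\alpha|)
\le\delta^2(1-\alpha)^2$.
\end{proof}

The next lemma bounds many columns at once. It is a case of the square
root lifting inequality of Cai, Wang and Xu \cite{CWX}.

\begin{lem}\label{many}
If $|T|\le K$, $J\cap T=\emptyset$, $1\le|J|\le K/2+1$ and $\vv$ is in
the range of $A_T$, then
$$
\|A_J^*\vv\|_2\le\frac{\sqrt2\,\delta}{1-\delta}\|A_T^*\vv\|_2 .
$$
\end{lem}
\begin{proof}
Write $\vv=A_T\h$ with $T\ne\emptyset$, and let
$d=\min\{|T|,K+1-|J|\}$. Then $d\ge|T|/2$. Choose a $d$-element subset
$U$ of $T$ uniformly at random, and let $\h_U$ be $\h$ with the
entries outside $U$ set to zero. We have $\EE\h_U=(d/|T|)\h$ and
$\EE\|\h_U\|_2^2=(d/|T|)\|\h\|_2^2$. The matrix $A_J^*A_U$ is a block
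of $A_{J\cup U}^*A_{J\cup U}-I$, so its norm is at most $\delta$.
Therefore
$$
\|A_J^*\vv\|_2\le\frac{|T|}{d}\,\delta\,\EE\|\h_U\|_2
\le\delta\sqrt{|T|/d}\,\|\h\|_2\le\sqrt2\,\delta\|\h\|_2 .
$$
Finally, $(1-\delta)\|\h\|_2\le\|A_T^*\vv\|_2$.
\end{proof}

The third lemma says that a Gaussian vector is rarely flat, whatever
its mean. It will be used when $\rho$ is close or equal to $1$.

\begin{lem}\label{flat}
Let $\xi$ be a Gaussian vector in $\mathbb{R}^d$ with arbitrary mean
and covariance $\Sigma\succeq I$. For $u>0$,
$$
\PP\Big(\|\xi\|_\infty-\frac{\|\xi\|_2}{\sqrt d}\le u\Big)
\le2d\exp\Big(-\frac{d}{20}\,Q\big(\tfrac43u+3\big)\Big).
$$
\end{lem}
\begin{proof}
In law, $\xi$ is the sum of a standard Gaussian vector and an
independent vector. Conditioning on the latter, we may assume that the
$\xi_i\sim N(\mu_i,1)$ are independent. Put $W=4u/3$ and
$\lambda=Q(W+3)<0.002$.

Let $t=\|\xi\|_\infty$, and let $N$ be the number of $i$ with
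$|\xi_i|\ge t-W$. If $t\le W$ then $N=d$. Otherwise the triangle
inequality gives $\|\xi\|_2/\sqrt d\le t-W+W\sqrt{N/d}$. In both cases
the event in the lemma forces $N\ge d/16$.

Now fix $i_0$, condition on $\xi_{i_0}$, and let $t=|\xi_{i_0}|$. For
$i\ne i_0$ set
$$
Y_i=\begin{cases}
0,&|\xi_i|>t,\\
1+\lambda,&t-W\le|\xi_i|\le t,\\
1,&|\xi_i|<t-W.
\end{cases}
$$
If $|\mu_i|\ge t-W-3$, then $\PP(|\xi_i|>t)\ge\lambda$, and so
$\EE Y_i\le1$. If $|\mu_i|<t-W-3$, then
$\PP(|\xi_i|\ge t-W)\le2Q(3)<0.003$, and so
$\EE Y_i\le1+0.003\lambda$. When the maximum is attained at $i_0$ and
$N\ge d/16$, we have $\prod_{i\ne i_0}Y_i\ge(1+\lambda)^{d/16-1}$. By
Markov's inequality and $\log(1+\lambda)\ge0.99\lambda$, this has
probability at most
$$
(1+\lambda)\exp(0.003\lambda d-0.99\lambda d/16)\le2e^{-\lambda d/20}.
$$
Summing over $i_0$ completes the proof.
\end{proof}

\section{Gaussian Noise}\label{s3}
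We compare OMP with a run that may use only the columns in $\Om$, as
Tropp and Gilbert \cite{TG} did for random matrices. As in \cite{Z},
we work with the least squares coefficients on the true support,
$$
\tilde\x=(A_\Om^*A_\Om)^{-1}A_\Om^*\y,\qquad
\txm=\min_{i\in\Om}|\tilde x_i| .
$$
Start from $T_0=\emptyset$. For $k<s$ put
$$
\vv_k=(P_\Om-P_{T_k})\y,\qquad t_k=\|A_\Om^*\vv_k\|_\infty ,
$$
and obtain $T_{k+1}$ from $T_k$ by adding the least
$i\in\Om\setminus T_k$ with $|\langle A_i,\vv_k\rangle|=t_k$. Such an
index exists because $A_{T_k}^*\vv_k=0$. For $k\ge s$ let $T_k=\Om$,
$\vv_k=0$ and $t_k=0$. For $j\notin\Om$ define
$$
\beta_j=\max_{k<s}\frac{|\langle A_j,\vv_k\rangle|}{t_k},\qquad
G_j=\min_{k<s}\big(t_k-|\langle A_j,\vv_k\rangle|\big),
$$
and $w_j=\langle A_j,(I-P_\Om)\z\rangle$. Apart from $w_j$, all these
objects depend on the noise only through $P_\Om\z$.

The following deterministic theorem underlies all our recovery results.
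Its second part is the main point.

\begin{thm}\label{key}
Suppose $\rho\le1$, and let $\z$ be any vector for which $\txm>0$.
\begin{itemize}
\item[1.] For $k<s$ and $j\notin\Om$,
$$
t_k\ge(1-\delta)\txm,\qquad \beta_j\le\rho,\qquad
G_j\ge(1-\beta_j)(1-\delta)\txm .
$$
\item[2.] If $0<\theta\le1$ and $\theta\ge\min\{\rho,7/\sqrt K\}$, then
\begin{equation}\label{count}
\#\{j\notin\Om:\beta_j>\theta\}\le123\,\theta^{-4}.
\end{equation}
\item[3.] If $|w_j|<G_j$ for all $j\notin\Om$, the first $s$
iterations of OMP select $\Om$. If also
$\max_{j\notin\Om}|w_j|\le\tau<(1-\delta)\txm$, the rule
$\|A^*\rr_k\|_\infty\le\tau$ stops OMP exactly at $k=s$.
\end{itemize}
\end{thm}

\begin{proof}
1. Let $R=\Om\setminus T_k$. We have $\vv_k=A_\Om\h$, where $\h$ agrees
with $\tilde\x$ on $R$. Since $A_{T_k}^*\vv_k=0$,
$$
(1-\delta)\|\tilde\x_R\|_2^2\le\|\vv_k\|_2^2
=\langle\h,A_\Om^*\vv_k\rangle\le t_k\|\tilde\x_R\|_1
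\le\frac{t_k\|\tilde\x_R\|_2^2}{\txm}.
$$
This is the bound on $t_k$. For $l\ge k$, the vector $\vv_k-\vv_l$ is
in the range of $A_{T_l}$. Moreover
$A_{T_l}^*(\vv_k-\vv_l)=A_{T_l}^*\vv_k$ has at most $l-k$ nonzero
entries, each of magnitude at most $t_k$. Lemma \ref{one} gives
\begin{equation}\label{inc}
|\langle A_i,\vv_k-\vv_l\rangle|\le\rho\sqrt{\frac{l-k}{K}}\;t_k
\quad\text{for all }i\notin T_l .
\end{equation}
Taking $l=s$ shows that $\beta_j\le\rho$. The bound on $G_j$ follows.

2. If $\theta\ge\rho$, the set in (\ref{count}) is empty. So assume
$7/\sqrt K\le\theta\le1$. Then $K\ge49$ and $\delta\le1/7$. We first
count at a single time $l<s$. Let
$$
J_l=\{j\notin\Om:|\langle A_j,\vv_l\rangle|>\theta t_l/3\}.
$$
We claim that $|J_l|<49/(2\theta^2)$. If not, choose $J\subset J_l$
with $|J|=\lceil49/(2\theta^2)\rceil\le K/2+1$. Lemma \ref{many} then
yields the contradiction
$$
\frac{49}{18}t_l^2\le|J|\frac{\theta^2t_l^2}{9}<\|A_J^*\vv_l\|_2^2
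\le\frac{2\delta^2K}{(1-\delta)^2}t_l^2\le\frac{49}{18}t_l^2 .
$$

Next we show that a few times $l$ suffice. Let
$d=\lfloor\theta^2K/4\rfloor+1$. Suppose $\beta_j>\theta$, and choose
$k<s$ with $|\langle A_j,\vv_k\rangle|>\theta t_k$. Let $l$ be the
least multiple of $d$ with $l\ge k$, so that $l-k\le\theta^2K/4$.
Inequality (\ref{inc}) with $i=j$ gives
$|\langle A_j,\vv_l\rangle|>\theta t_k/2$. In particular $\vv_l\ne0$,
so $l<s$. The same inequality with $i\in\Om\setminus T_l$ gives
$t_l\le3t_k/2$. Hence $j\in J_l$. There are at most
$K/d+1\le5/\theta^2$ multiples of $d$ in $[0,s)$, and (\ref{count})
follows because $5\cdot49/2<123$.

3. Suppose $\Om_k=T_k$. Then $\rr_k=\vv_k+(I-P_\Om)\z$, so
$A_\Om^*\rr_k=A_\Om^*\vv_k$. If $k<s$ and $j\notin\Om$, then
$$
|\langle A_j,\rr_k\rangle|\le|\langle A_j,\vv_k\rangle|+|w_j|<t_k .
$$
Thus $\Om_{k+1}=T_{k+1}$, and by induction $\Om_s=\Om$. Under the
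additional assumption, $\|A^*\rr_k\|_\infty=t_k>\tau$ for $k<s$, while
$\|A^*\rr_s\|_\infty=\max_{j\notin\Om}|w_j|\le\tau$.
\end{proof}

For the rest of this section $\z\sim N(0,\sigma^2I)$ with $\sigma>0$.
The vector $\tilde\x$ has mean $\x_\Om$ and covariance
$\sigma^2(A_\Om^*A_\Om)^{-1}\preceq\sigma^2(1-\delta)^{-1}I$. A
one-sided tail bound in each coordinate shows that, for $q\ge0$,
\begin{equation}\label{Dq}
\PP(D_q)\le sQ(q),\quad\text{where}\quad
D_q=\Big\{\txm<\xm-\frac{\sigma q}{\sqrt{1-\delta}}\Big\}.
\end{equation}
Let $F$ be any event determined by $P_\Om\z$ outside which
$(1-\delta)\txm>\tau$. By Theorem \ref{key}, OMP with rule (1) or rule
(3) can fail only on $F$ or on one of the events
$$
F_j=F^c\cap\{|w_j|\ge\min(\tau,G_j)\},\qquad j\notin\Om .
$$
Each $w_j$ is a centered Gaussian variable of variance at most
$\nu^2\sigma^2$, independent of $P_\Om\z$. So the failure probability
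is at most
\begin{equation}\label{union}
\PP(F)+\sum_{j\notin\Om}\PP(F_j)\le\PP(F)+
\EE\Big[\mathbf{1}_{F^c}\sum_{j\notin\Om}
2Q\Big(\frac{\min(\tau,G_j)}{\nu\sigma}\Big)\Big].
\end{equation}

Our first consequence already separates the factor $1/(1-\rho)$ from
$\log n$.

\begin{thm}\label{explicit}
Suppose $\rho<1$. Let $\eta,\theta\in(0,1)$ with
$\theta\ge\min\{\rho,7/\sqrt K\}$, and assume
$$
\frac{\xm}{\sigma}\ge\sqrt{\frac{2\log(K/\eta)}{1-\delta}}
+\frac{\nu}{1-\delta}\max\bigg\{\frac{\sqrt{2\log(n/\eta)}}{1-\theta},
\frac{\sqrt{2\log(123\,\theta^{-4}/\eta)}}{1-\rho}\bigg\}.
$$
Then OMP with rule (1), or with rule (3) and
$\tau=\nu\sigma\sqrt{2\log(n/\eta)}$, outputs $\Om$ with probability
at least $1-3\eta$.
\end{thm}
\begin{proof}
Take $F=D_q$ with $q=\sqrt{2\log(K/\eta)}$, so that $\PP(F)\le\eta$.
Outside $F$, the quantity $(1-\delta)\txm$ is at least $\nu\sigma$
times the maximum above, and so exceeds $\tau$. The indices with
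$\beta_j\le\theta$ have $G_j\ge\tau$. Each remaining index has
$G_j\ge\nu\sigma\sqrt{2\log(123\,\theta^{-4}/\eta)}$, and there are at
most $123\,\theta^{-4}$ of them. By (\ref{mills}), the terms of the sum
in (\ref{union}) with $G_j\ge\tau$ add up to at most $\eta$, and so do
the terms with $G_j<\tau$.
\end{proof}

We now come to the main theorem, in which the condition on $\xm$ does
not involve $\rho$ at all.

\begin{thm}\label{main}
Suppose $K\ge100$ and $\rho\le1$. Let $p\ge2$, $q\ge0$, and assume
\begin{equation}\label{cond}
\xm\ge\frac{\sigma(p+q)}{1-9/\sqrt K}.
\end{equation}
Then OMP with rule (1), or with rule (3) and $\tau=\nu\sigma p$,
outputs $\Om$ except with probability at most
\begin{equation}\label{prob}
sQ(q)+10\,nQ(p)+
C\min\Big\{e^{-(1-\rho)^2p^2/40},\ p^{-1/2}+K^{-1/2}\Big\}.
\end{equation}
In particular, under (\ref{ours}) and with
$\tau=\nu\sigma\sqrt{2\log n}$, the failure probability is at most
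$C\big((\log K)^{-1/2}+(\log n)^{-1/4}\big)$.
\end{thm}

\begin{proof}
By scaling, let $\sigma=1$. Put $\kappa=K^{-1/2}\le1/10$, so that
$\delta\le\kappa$ and $\nu\le1+\kappa$. Outside $D_q$, condition
(\ref{cond}) gives $\txm\ge p/(1-9\kappa)$. Since
$(1-\kappa)(1-7\kappa)\ge(1+\kappa)(1-9\kappa)$, we get for all $k<s$
\begin{equation}\label{tk}
t_k\ge(1-\delta)\txm\ge\frac{(1+\kappa)p}{1-7\kappa}>\max\{\tau,p\}.
\end{equation}

\emph{Step 1: three classes of wrong columns.} Let
$\theta=1-(1-7\kappa)(1-p^{-2})$. Then
$\max\{7\kappa,p^{-2}\}\le\theta<1$. We estimate the sum in
(\ref{union}) outside $D_q$, using Theorem \ref{key} and (\ref{tk}).

If $\beta_j\le\theta$, then $\min(\tau,G_j)\ge\nu(p-1/p)$. By
(\ref{mills}),
$$
Q(p-1/p)\le e\,\frac{p^2+1}{p^2-1}\,Q(p)\le5Q(p).
$$
These indices contribute at most $10\,nQ(p)$.

If $\theta<\beta_j\le3/4$, then $\min(\tau,G_j)\ge\nu p/4$. By
(\ref{count}) there are at most $123p^8$ such indices. They contribute
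at most $123p^8e^{-p^2/32}\le Ce^{-p^2/40}$.

Finally, since $3/4\ge7\kappa$, at most $123(4/3)^4<389$ indices have
$\beta_j>3/4$. We call them \emph{critical}. They satisfy
$\min(\tau,G_j)\ge(1-\rho)\nu p$, so they contribute at most
$389e^{-(1-\rho)^2p^2/2}$. Taking $F=D_q$ in (\ref{union}) proves
(\ref{prob}) with the first term of the minimum.

\emph{Step 2: a bound that does not use $1-\rho$.} Let
$M=\min\{p,K\}$ and $u=\nu\sqrt{\log M}\le\tau$. To obtain the second
term of the minimum, we may assume that $M$ exceeds any fixed absolute
constant, by enlarging $C$. Lemma \ref{one} and $\gamma\le\kappa$ give
$$
G_j\ge G:=\min_{k<s}\Big(t_k-\frac{\|A_\Om^*\vv_k\|_2}{\sqrt K}\Big)
\quad\text{for all }j\notin\Om .
$$
The event $H=D_q^c\cap\{G\le u\}$ is determined by $P_\Om\z$. Take
$F=D_q\cup H$ in (\ref{union}). The first two classes are bounded as
before, and $e^{-p^2/40}\le Cp^{-1/2}$. The critical indices now
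contribute at most $389\cdot2Q(\sqrt{\log M})\le389M^{-1/2}$. It
remains to show that
\begin{equation}\label{H}
\PP(H)\le CK^{-1/2}.
\end{equation}

\emph{Step 3: proof of (\ref{H}).} Suppose $H$ occurs. Let $k$ attain
the minimum defining $G$, and put $d=s-k$. The vector $A_\Om^*\vv_k$
has at most $d$ nonzero entries, so (\ref{tk}) gives
$$
u\ge t_k\big(1-\sqrt{d/K}\big)\ge\frac{M(K-d)}{2K}.
$$
With $\phi=2u/M$, it follows that $k\le K-d\le\phi K$. For large $M$ we
have $\phi\le1/2$, and hence $d\ge K/2$.

For a fixed set $T\subset\Om$ and $R=\Om\setminus T$, let
$\xi^T=A_R^*(I-P_T)\y$. When $T=T_k$, this vector equals
$A_R^*\vv_k$. As $d\le K$, we have shown that on $H$ there is a set
$T\subset\Om$ with
\begin{equation}\label{bad}
|T|\le\phi K,\qquad|R|\ge K/2,\qquad
\|\xi^T\|_\infty-\frac{\|\xi^T\|_2}{\sqrt{|R|}}\le u .
\end{equation}
For fixed $T$, the vector $\xi^T$ is Gaussian with covariance
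$A_R^*(I-P_T)A_R\succeq(1-\delta)I$. Indeed, $(I-P_T)A_R\h=A_\Om\h'$
for some $\h'$ that agrees with $\h$ on $R$. The number of sets
$T\subset\Om$ with $|T|\le\phi K$ is at most $(e/\phi)^{\phi K}$.
Applying Lemma \ref{flat} to $\xi^T/\sqrt{1-\delta}$ and summing over
the sets allowed in (\ref{bad}), we obtain
$$
\PP(H)\le2K\exp\Big(K\phi\log\frac e\phi-\frac{K\lambda}{40}\Big),
\qquad\lambda=Q\Big(\frac{4u}{3\sqrt{1-\delta}}+3\Big).
$$
Recall that $|\nu^2-1|\le\delta\le M^{-1/2}$. Therefore, as
$M\to\infty$ and uniformly in all other parameters,
$\lambda=M^{-8/9+o(1)}$ by (\ref{mills}), while
$\phi\log(e/\phi)=M^{-1+o(1)}$. Since $8/9<0.9$ and $M\le K$, for large
$M$ we have
$$
\PP(H)\le2K\exp(-KM^{-0.9})\le2K\exp(-K^{0.1})\le CK^{-1/2}.
$$
This proves (\ref{H}) and (\ref{prob}). For the last assertion, take
$p=\sqrt{2\log n}$ and $q=\sqrt{2\log K}$, and use (\ref{mills}).
\end{proof}

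Next we show that the level $\sigma L$ cannot be lowered by changing
the algorithm, or by choosing a favorable matrix in the class. The
proof adapts the usual exchange argument for the identity matrix.

\begin{thm}\label{lower}
For every $\varepsilon>0$ there is $K_0$ with the following property.
Suppose $K\ge K_0$, $n\ge2K$, $\DK\le1/\sqrt K$ and
$$
0<a\le\sigma\big((1-2/\sqrt K)L-\varepsilon\big).
$$
Let $\Om$ be a uniformly random set of $K$ indices, independent of
$\z$, and let $\x$ equal $a$ on $\Om$ and $0$ elsewhere. Then every
estimator of $\Om$ from $\y$, even one that knows $A,K,a,\sigma$, is
correct with probability at most $\varepsilon$.
\end{thm}
\begin{proof}
Let $\sigma=1$. Under the uniform prior, the success probability is
maximized by choosing a $K$-element set $T$ that minimizes
$\|\y-a\sum_{i\in T}A_i\|_2$. If this choice is $\Om$, then
$\|\z+a(A_i-A_j)\|_2\ge\|\z\|_2$ for all $i\in\Om$ and $j\notin\Om$.
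Since $\|A_i-A_j\|_2^2\le2(1+\delta)$ and
$(1+\delta)(1-2/\sqrt K)\le1-\delta$, this implies
\begin{equation}\label{swap}
\max_{j\notin\Om}\langle A_j,\z\rangle+
\max_{i\in\Om}\langle A_i,-\z\rangle
\le(1+\delta)a\le(1-\delta)L-\varepsilon .
\end{equation}

Let $c$ be the inner product of $A_i/\|A_i\|_2$ and $A_j/\|A_j\|_2$,
where $i\ne j$. The restricted isometry property, applied to their sum
and their difference, gives $(1+c)/(1-c)\le(1+\delta)/(1-\delta)$. Thus
$c\le\delta$. Slepian's inequality \cite{Sl} states that the maximum of
a centered Gaussian vector with unit variances can only decrease
stochastically when the correlations increase. So, for a set $J$ of
$N$ indices, $\max_{j\in J}\langle A_j,\pm\z\rangle/\|A_j\|_2$
stochastically dominates
$$
\sqrt{1-\delta}\max_{1\le j\le N}\zeta_j+\sqrt\delta\,\zeta_0 ,
$$
where the $\zeta_j$ are independent standard normal variables. Now
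$\max_{1\le j\le N}\zeta_j-\sqrt{2\log N}\to0$ in probability,
$\delta\le K^{-1/2}$, and $\|A_j\|_2\ge\sqrt{1-\delta}$. Hence, for
$N\ge K\ge K_0$ and either fixed sign,
$$
\max_{j\in J}\langle A_j,\pm\z\rangle
\ge(1-\delta)\sqrt{2\log N}-\varepsilon/4
$$
with probability at least $1-\varepsilon/2$. Given $\Om$, apply this to
$\Om$ and to its complement. For large $K_0$ we also have
$\sqrt{2\log(n-K)}\ge\sqrt{2\log n}-\varepsilon/4$. So with probability
at least $1-\varepsilon$, the left side of (\ref{swap}) is at least
$(1-\delta)L-3\varepsilon/4$, and (\ref{swap}) fails.
\end{proof}

We close this section with the other two optimality claims. Let $e_i$
be the coordinate vectors, $\mathbf{1}=e_1+\dots+e_K$, and
$\x=a\mathbf{1}$.

\emph{The bounds on $\DK$.} These are sharp because of the known
noiseless obstructions \cite{MS,WZL,Mo,KWS}. Let $n=K+1$. For unit
columns, take $A_i=e_i$ for $i\le K$ and
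$A_{K+1}=\delta\mathbf{1}/\sqrt K+\sqrt{1-\delta^2}\,e_{K+1}$. Then
$A^*A\x$ equals $a$ on $\Om$ and $a\delta\sqrt K$ off $\Om$. For general
columns, take $A^*A=I+\delta U$, where $U$ is the reflection that sends
$\mathbf{1}$ to $(Ke_{K+1}-\mathbf{1})/\sqrt{K+1}$. The two values are
then $a(1-\delta/\sqrt{K+1})$ and $a\delta K/\sqrt{K+1}$. In both cases
$\DK=\delta$. If $\delta>1/\sqrt K$, respectively $\delta>1/\sqrt{K+1}$,
the first selection is wrong with probability tending to one as
$a\to\infty$.

\emph{The correction in (\ref{ours}).} Let
$\vv=\frac12K^{-3/2}\mathbf{1}$. Take $A_i=e_i$ for $i\le K$ and
$A_j=\vv+(1-\|\vv\|_2^2)^{1/2}e_j$ for $K<j\le n$. The columns have
unit norm. Bounding the off-diagonal and diagonal blocks of the Gram
matrices separately gives
$$
\DK\le\frac{K+1}{4K^{3/2}}+\frac1{4K}<\frac1{\sqrt K}.
$$
Let $a=(1+\frac1{2\sqrt K})\sigma L$, fix $K$, and let $n\to\infty$.
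Then, in probability,
$$
\frac{\max_{j>K}|\langle A_j,\y\rangle|-
\max_{i\le K}|\langle A_i,\y\rangle|}{\sigma\sqrt{2\log n}}
\longrightarrow\sqrt{1-\frac1{4K^2}}-\Big(1-\frac1{4K}\Big)>0 .
$$
So the first selection is wrong with probability tending to one, and
$9/\sqrt K$ in (\ref{ours}) cannot be replaced by $o(1/\sqrt K)$.

\section{$l_2$ Bounded Noise}\label{s4}
We first note that Theorem \ref{key} contains the $l_2$ theorem of
\cite{SL}. Suppose the columns have unit norm, $\rho<1$,
$\|\z\|_2\le B_2$ and
\begin{equation}\label{worst}
\xm>\frac{2B_2}{(1-\delta)(1-\rho)}.
\end{equation}
Since $\txm\ge\xm-B_2/\sqrt{1-\delta}$, we get $G_j>B_2\ge|w_j|$ for
all $j\notin\Om$. Also $\|\rr_k\|_2\ge t_k>B_2$ for $k<s$, while
$\|\rr_s\|_2\le B_2$. Thus OMP with the rule $\|\rr_k\|_2\le B_2$
outputs $\Om$. In the range $\delta<1/(\sqrt K+3)$ we have
$\rho=\sqrt K\delta$, and (\ref{SL}) implies (\ref{worst}).

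We make no claim that (\ref{worst}) is optimal. Our point is that, for
most vectors in the ball, the factor $1/(1-\rho)$ disappears and $B_2$
can be replaced by a quantity of order $B_2\sqrt{(\log n)/m}$. We use a
density comparison that goes back to Diaconis and Freedman \cite{DF}.

\begin{lem}\label{sphere}
Let $\z$ be uniform on the sphere of radius $\sqrt m$ in
$\mathbb{R}^m$, and let $m\ge2d+4$. The projection of $\z$ onto a fixed
$d$-dimensional subspace has density at most twice the standard
Gaussian density.
\end{lem}
\begin{proof}
Put $a=m/2$ and $b=(m-d-2)/2\ge a/2$. The density at a point of squared
norm $2t$ is $\Gamma(a)\Gamma(b+1)^{-1}(\pi m)^{-d/2}(1-t/a)_+^b$. Its
ratio to $(2\pi)^{-d/2}e^{-t}$ is largest at $t=a-b$. By Stirling's
bounds, this largest value is
$$
\frac{\Gamma(a+1)(e/a)^a}{\Gamma(b+1)(e/b)^b}
\le e^{1/(12a)}\sqrt{a/b}<2 .\qedhere
$$
\end{proof}

\begin{thm}\label{ball}
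Suppose $K\ge100$, $\rho\le1$ and $m\ge2K+6$. Let $\z$ have a rotation
invariant distribution with $0<\|\z\|_2\le B_2$ almost surely, for
example the uniform distribution on the ball. Then Theorem \ref{main}
holds with $\sigma=B_2/\sqrt m$ and with the bound (\ref{prob})
doubled. In particular, if
$$
\xm\ge\frac{B_2}{\sqrt m}\cdot
\frac{\sqrt{2\log n}+\sqrt{2\log K}}{1-9/\sqrt K},
$$
then OMP with the rule $\|A^*\rr_k\|_\infty\le\nu B_2\sqrt{2(\log n)/m}$
outputs $\Om$ with probability at least $1-C(\log K)^{-1/4}$.
\end{thm}
\begin{proof}
Condition on $\|\z\|_2=cB_2$, where $0<c\le1$. Replacing $(\sigma,p,q)$
by $(c\sigma,p/c,q/c)$ changes neither (\ref{cond}) nor $\tau$, and it
does not increase (\ref{prob}). So we may assume that $\z$ is uniform
on the sphere of radius $\sigma\sqrt m$.

For each of the two choices of $F$ in the proof of Theorem \ref{main},
every noise vector that causes failure lies in $F$ or in some $F_j$.
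That proof bounds the sum of the Gaussian probabilities of these
events. The event $F$ is determined by $P_\Om\z$. The event $F_j$ is
determined by $P_{\Om\cup\{j\}}\z$, because
$w_j=\langle(I-P_\Om)A_j,\z\rangle$. These projections have rank at
most $K+1$. By Lemma \ref{sphere}, each of the probabilities is at most
twice its Gaussian value.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKN} C. Amiraz, R. Krauthgamer and B. Nadler, Tight recovery
guarantees for orthogonal matching pursuit under Gaussian noise,
\emph{Inf. Inference} 10 (2021); arXiv:1905.12347.

\bibitem{BEE} Z. Ben-Haim, Y. C. Eldar and M. Elad, Coherence-based
performance guarantees for estimating a sparse vector under random
noise, \emph{IEEE Trans. Signal Process.} 58 (2010).

\bibitem{BNST} C. Butucea, M. Ndaoud, N. A. Stepanova and A. B.
Tsybakov, Variable selection with Hamming loss, \emph{Ann. Statist.} 46
(2018).

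\bibitem{CW} T. T. Cai and L. Wang, Orthogonal matching pursuit for
sparse signal recovery with noise, \emph{IEEE Trans. Inform. Theory} 57
(2011).

\bibitem{CWX} T. T. Cai, L. Wang and G. Xu, Shifting inequality and
recovery of sparse signals, \emph{IEEE Trans. Signal Process.} 58
(2010).

\bibitem{CT} E. J. Cand\`es and T. Tao, Decoding by linear programming,
\emph{IEEE Trans. Inform. Theory} 51 (2005).

\bibitem{ChW} L.-H. Chang and J.-Y. Wu, An improved RIP-based
performance guarantee for sparse signal recovery via orthogonal
matching pursuit, \emph{IEEE Trans. Inform. Theory} 60 (2014).

\bibitem{DW} M. A. Davenport and M. B. Wakin, Analysis of orthogonal
matching pursuit using the restricted isometry property, \emph{IEEE
Trans. Inform. Theory} 56 (2010).

\bibitem{DF} P. Diaconis and D. Freedman, A dozen de Finetti-style
results in search of a theory, \emph{Ann. Inst. H. Poincar\'e Probab.
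Statist.} 23 (1987).

\bibitem{KWS} J. Kim, J. Wang and B. Shim, On the fundamental recovery
limit of orthogonal least squares, arXiv:1910.10976.

\bibitem{LFL} C. Liu, Y. Fang and J. Liu, Some new results about
sufficient conditions for exact support recovery of sparse signals via
orthogonal matching pursuit, \emph{IEEE Trans. Signal Process.} 65
(2017).

\bibitem{Mo} Q. Mo, A sharp restricted isometry constant bound of
orthogonal matching pursuit, arXiv:1501.01708.

\bibitem{MS} Q. Mo and Y. Shen, A remark on the restricted isometry
property in orthogonal matching pursuit, \emph{IEEE Trans. Inform.
Theory} 58 (2012).

\bibitem{SL} Y. Shen and S. Li, Sparse signals recovery from noisy
measurements by orthogonal matching pursuit, arXiv:1105.6177.

\bibitem{Sl} D. Slepian, The one-sided barrier problem for Gaussian
noise, \emph{Bell System Tech. J.} 41 (1962).

\bibitem{T} J. A. Tropp, Greed is good: algorithmic results for sparse
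approximation, \emph{IEEE Trans. Inform. Theory} 50 (2004).

\bibitem{TG} J. A. Tropp and A. C. Gilbert, Signal recovery from random
measurements via orthogonal matching pursuit, \emph{IEEE Trans. Inform.
Theory} 53 (2007).

\bibitem{WWZ} J. Wen, J. Wang and Q. Zhang, Nearly optimal bounds for
orthogonal least squares, \emph{IEEE Trans. Signal Process.} 65 (2017).

\bibitem{Wen} J. Wen, Z. Zhou, J. Wang, X. Tang and Q. Mo, A sharp
condition for exact support recovery with orthogonal matching pursuit,
\emph{IEEE Trans. Signal Process.} 65 (2017); arXiv:1512.07248.

\bibitem{WZL} J. Wen, X. Zhu and D. Li, Improved bounds on the
restricted isometry constant for orthogonal matching pursuit,
arXiv:1406.4335.

\bibitem{WHC} R. Wu, W. Huang and D.-R. Chen, The exact support
recovery of sparse signals with noise via orthogonal matching pursuit,
\emph{IEEE Signal Process. Lett.} 20 (2013).

\bibitem{Z} T. Zhang, On the consistency of feature selection using
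greedy least squares regression, \emph{J. Mach. Learn. Res.} 10 (2009).

\end{thebibliography}

\end{document}
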